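# COMPRESSION SUFFICES: AN OPTIMAL APPROXIMATE CHAIN RULE FOR SHAPLEY VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient of $f\circ p$ is a matrix determined by the encoder $p$, applied to a short vector read from the head $f$. We prove that Shapley values factor approximately in the same way through every compressing encoder. Fix an input to explain, and suppose that the representation reveals at most $b\ge1$ nats about a random coalition of any given size. For $k\ge16b$, one matrix with $k$ columns approximates the Shapley vector of every head from $k$ latent integrals and the total to be attributed. Relative to the Shapley-kernel variance of the output, the worst-case squared Euclidean error of the best such rule is
$$\frac bk\Big(2\log\log\frac kb+O(1)\Big).$$
The number $d$ of features does not appear, and no smoothness is needed. Baseline, marginal and conditional SHAP are all covered.

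We also determine the optimal rate for Lipschitz heads on bounded $r$-dimensional representations, which is $\Theta(k^{-3/2}\log k)$ for $r=1$. Up to constants, both rates are attained by $k$ random head evaluations. For heads of polynomially bounded kernel norm, such a sampling rule can be constructed in polynomial time, up to a small additive error. For unrestricted heads, black-box construction can take exponentially many queries in $b$.

## 1 INTRODUCTION

A predictor $F=f\circ p$ passes $d$ features through a representation that may be far smaller than the input. For gradients, the chain rule makes full use of this structure. The encoder supplies a Jacobian once, and each head then supplies only as many numbers as there are latent coordinates. Several attribution methods imitate this division of labor for Shapley values (Lundberg & Lee, 2017; Chen et al., 2022; Hu et al., 2024).

Anonymous (2027) ask when such a pullback is justified. They show that endpoint germs do not determine Shapley values and that a scalar representation can realize any game. They conclude that compression is insufficient and turn to curvature. Their method, PullSHAP, has two structural error terms that further computation does not reduce. They leave conditional semantics, nonsmooth encoders and other latent geometries open.

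Their negative results concern what an encoder can express. A chain rule depends on a different quantity: the number of directions in which the Shapley vector can move when the encoder is fixed and the head varies. We show that compression controls this number.

Our substitute for the Jacobian comes from decoding. We predict the coalition from its representation and keep the principal directions of the predictions. If the representation carries at most $b\ge1$ nats about a coalition of given size, then $k\ge16b$ directions give

$$\big\|\phi^\circ(f)-\underbrace{A}_{d\times k}\;\underbrace{\mu(f)}_{k\text{ latent integrals}}\big\|^2\le\frac bk\Big(2\log\log\frac kb+C\Big)\,\sigma(f)^2\qquad\text{for every head }f.\tag{1}$$

Here $\phi^\circ$ is the Shapley vector minus the equal split of the total. The scale $\sigma$ is the Shapley-kernel standard deviation of the output, which equals $\|\phi^\circ\|$ for deterministic additive models.

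**Contributions.**

1. We prove (1) and show that its constant $2$ is optimal (Theorem 1).
2. We determine optimal rates for unrestricted, bounded and Lipschitz heads. In the stated parameter ranges, the lower bounds also hold for adaptive randomized evaluation of the head (Theorem 2).
3. We prove a converse for bounded heads. An encoder with a small chain rule can be compressed to a short code while approximately keeping its set of attainable Shapley vectors (Theorem 3).
4. We construct a sampling rule from encoder calls for kernel classes and finite classes of heads (Theorem 4). Without a restriction on the head, construction can require exponentially many queries (Proposition 5).

## 2 PROBLEM SETUP

Logarithms are natural, and $\|\cdot\|$ is Euclidean on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants.

**Encoders and heads.** Let $d\ge2$. An *encoder* assigns to each $S\subseteq[d]$ a probability law $p_S$ on a measurable space $\mathcal Z$. It is *deterministic* if every $p_S$ is a point mass. A *head* is a function $f:\mathcal Z\to\mathbb R$ that is square-integrable under every $p_S$. The target is the Shapley vector $\phi(f)$ of the game $v(S)=\int f\,dp_S$.

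For a representation map $p$ and a fixed explicand $x$, this covers the usual semantics.

- In baseline SHAP, $p_S$ is the point mass at the representation of the hybrid input.
- In marginal SHAP, it is the law of $p(x_S,X_{[d]\setminus S})$.
- In conditional SHAP, it is the law of $p(X)$ given $X_S=x_S$.

It also covers Data Shapley (Ghorbani & Zou, 2019), where $p_S$ is the law of the model trained on $S$ and $f$ is a test score.

**Slices.** For $1\le s\le d-1$, put
$$t_s=s/d,\qquad a_s=t_s(1-t_s),\qquad w_s=\frac1{d\,a_s}=\frac1s+\frac1{d-s}.$$
Under $\mathbb E_s$, the coalition $S$ is uniform among sets of size $s$, and $Z\sim p_S$. Write $P_s$ for the law of $Z$ and $\xi=\mathbf 1_S-t_s\mathbf 1$.

Grouping marginal contributions by size gives
$$d\,\phi_j=v([d])-v(\varnothing)+\sum_s\big(\mathbb E_s[v\mid j\in S]-\mathbb E_s[v\mid j\notin S]\big).$$
Each summand equals $\mathbb E_s[v\,\xi_j]/a_s$. Hence
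$$\phi(f)=\frac{v([d])-v(\varnothing)}d\,\mathbf 1+\phi^\circ(f),\qquad \phi^\circ(f)=\sum_s w_s\,\mathbb E_s[f(Z)\,\xi].\tag{2}$$
We treat the total $v([d])-v(\varnothing)$ as given and approximate $\phi^\circ$.

**Information and scale.** Let $I_s$ denote mutual information on slice $s$, and define
$$I(p)=\max_s I_s(S;Z),\qquad \sigma(f)^2=\sum_s w_s\operatorname{Var}_s f(Z).$$
An encoder with at most $e^b$ values has $I(p)\le b$. Since
$$\mathbb E_s[\xi\xi^\top]=\tfrac d{d-1}\,a_s\big(\mathrm{Id}-\tfrac1d\mathbf 1\mathbf 1^\top\big)\preceq2a_s\,\mathrm{Id},\tag{3}$$
we have
$$\sigma(f)^2=\|\phi^\circ(f)\|^2+\sum_sw_s\operatorname{Var}_s\big(f(Z)-\langle\phi^\circ(f),\xi\rangle\big).$$
For a deterministic encoder, the last sum is at most the KernelSHAP regression residual with slice weights $w_s$. An error of $\varepsilon\sigma(f)$ is therefore a relative error whenever the additive explanation captures a constant share of the variance.

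**Rules.** A rule may depend on the encoder, but is fixed before the head is chosen.

- A *linear rule of size $k$* consists of $A\in\mathbb R^{d\times k}$ and signed measures $\mu_1,\dots,\mu_k$ on $\mathcal Z$. It returns $A\mu(f)$, where $\mu(f)=(\int f\,d\mu_i)_{i\le k}$. Its error is $\|A\mu(f)-\phi^\circ(f)\|$.
- A *sampling rule of size $k$* is a randomized, possibly adaptive algorithm that evaluates $f$ at no more than $k$ points. Its error is the root mean square distance of its output from $\phi^\circ(f)$.

Our lower bounds for linear rules use only that the output lies in a fixed $k$-dimensional subspace. They therefore also cover rules such as PullSHAP, which read gradients of the head.

## 3 WHY COMPRESSION SUFFICES

Define the *decoder* and its weighted covariance by
$$m_s(z)=\mathbb E_s[\xi\mid Z=z],\qquad M_p=\sum_sw_s\,\mathbb E_s\big[m_s(Z)m_s(Z)^\top\big].$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M_p$, with orthonormal eigenvectors $A_1,A_2,\dots$. Both are set to zero beyond index $d$. Consider the linear rule
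$$A=(A_1,\dots,A_k),\qquad \mu_i(dz)=\sum_sw_s\,\langle A_i,m_s(z)\rangle\,P_s(dz).\tag{4}$$

**Theorem 1 (Universal Chain Rule).**

*(i) For every encoder and every head, rule (4) has error at most $\sqrt{\lambda_{k+1}}\,\sigma(f)$. If $Z$ determines $|S|$, no linear rule of size $k$ achieves a smaller factor for all heads.*

*(ii) Let $b\ge1$ and $k\ge16b$. Every encoder with $I(p)\le b$, on any number of features, satisfies*
$$\lambda_{k+1}\le\frac bk\Big(2\log\log\frac kb+C\Big).$$

*(iii) For all such $b,k$, there is a deterministic encoder with $I(p)\le b$, for which $Z$ determines $|S|$ and*
$$\lambda_{k+1}\ge\frac bk\Big(2\log\log\frac kb-C\Big).$$

*Proof idea.* A head sees the coalition only through $Z$, so $\xi$ can be replaced by $m_s(Z)$ in (2). An entropy inequality bounds $\mathbb E_s\|m_s\|^2$ by roughly $b/\log(1/t_s)$ on sparse slices, regardless of $d$. Slices with density within $b/k$ of $0$ or $1$ have little effect. The remaining slices contribute about
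$$2b\int_{b/k}^{1/2}\frac{dt}{t\log(1/t)}$$
to the trace of $M_p$. An encoder that reveals a rotating block of features attains this trace and spreads it evenly over $k+1$ directions. Appendices A.2 and B.1 give the proofs.

The scale $\sigma(f)$ cannot be replaced by $\|\phi^\circ(f)\|$. An encoder that reveals $S$ when $|S|=1$, and is constant otherwise, has only $d+1$ values. Its heads nevertheless realize every vector orthogonal to $\mathbf 1$.

## 4 OPTIMAL RATES AND PULLABILITY

The next theorem replaces latent integrals by point evaluations. It also treats real-valued representations, whose information need not be small.

| | Encoders | Heads | Range | Error |
|---|---|---|---|---|
| (a) | $I(p)\le b$ | all | $k\ge16b\ge16$ | $\sigma(f)\sqrt{\frac bk\log\log\frac kb}$ |
| (b) | $I(p)\le b$ | bounded | $k\ge16b\ge16$ | $\lVert f\rVert_\infty\sqrt{\frac bk\log\frac kb}$ |
| (c) | $\mathcal Z$ is the unit ball of a norm on $\mathbb R^r$ | Lipschitz | $k\ge2r$ | $\operatorname{Lip}(f)\,k^{-1/r}\sqrt{\frac{r+\log k}k\log\frac kr}$ |

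**Theorem 2 (Optimal Pullback Rates).** *In each row, every encoder has a linear rule and a sampling rule of size $k$ whose error on every head is at most $C$ times the displayed quantity.*

*Conversely, for some deterministic encoder, every rule of either kind and size $k$ has error at least $c$ times that quantity on some head for which it is positive. In rows (a) and (b), the lower bound assumes $k\le2^{b/4}$, and the encoder has at most $2^b$ values. In row (c), it holds for every norm and all $k\ge2r$.*

*Proof idea.* Sampling latent points in proportion to the squared length of the decoder makes the variance proportional to a trace. Reweighting the slices gives (b), and successive quantization gives (c). For the lower bounds, the encoder reveals different blocks at different coalition sizes. Majority votes within the blocks produce the vertices of a high-dimensional box as Shapley vectors. See Appendices A.3 and B.2–B.3.

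Thus $O(r\varepsilon^{-2}\log(1/\varepsilon))$ evaluations of a $1$-Lipschitz head give all $d$ Shapley values to root mean square Euclidean error $\varepsilon\le1/2$. For bounded scalar representations, the optimal error is $\Theta(k^{-3/2}\log k)$.

Compression is also necessary, once we disregard information that adds no attainable Shapley vectors. Call a map $\chi:\mathcal Z\to[K]$ *$\varepsilon$-faithful* if, for every head $|f|\le1$, there is $f':[K]\to[-1,1]$ with $\|\phi^\circ(f)-\phi^\circ(f'\circ\chi)\|\le\varepsilon$.

**Theorem 3 (Pullability and Compressibility).** *Let $0<\varepsilon\le1/2$ and $b,k\ge1$, and consider heads with $|f|\le1$.*

*(i) An encoder with an $\varepsilon$-faithful map and $\log K\le b$ has a linear rule of size $O(b\varepsilon^{-2}\log(1/\varepsilon))$ and error at most $2\varepsilon$.*

*(ii) An encoder with a linear rule of size $k$ and error at most $\varepsilon$ has a $3\varepsilon$-faithful map with $\log K=O(k\log(k/\varepsilon))$.*

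*Proof idea.* Part (i) applies Theorem 2 to the compressed encoder. For (ii), quantize the direction in which each latent point moves the projected Shapley vector. See Appendix A.4.

## 5 CONSTRUCTION AND ERROR CONTROL

The exact decoder may be hard to compute. We only need a substitute that the relevant heads cannot distinguish from it. Let $\kappa$ be a measurable positive semidefinite kernel on $\mathcal Z$ with $\kappa(z,z)\le1$, and let $\|\cdot\|_\kappa$ be the norm of its reproducing kernel Hilbert space.

**Algorithm 1 (Decode, then sample).**
*Require:* a sampler for $p_S$, a kernel $\kappa$, and parameters $b,k,\eta$.

1. Set $\mathcal C=\{s: b/k\le t_s\le1-b/k\}$ and $W=\sum_{s\in\mathcal C}w_s$. Set $N=\lceil Wd/\eta^2\rceil$ and $\zeta=b\log\log(k/b)/\eta^2$.
2. For each $i\le N$, draw $s_i\in\mathcal C$ with probabilities $w_s/W$. Draw independent pairs $(S_i,Z_i)$ and $(S_i',Z_i')$ from slice $s_i$.
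3. Put $Y_i=\sqrt{W/2}\,(\mathbf 1_{S_i}-\mathbf 1_{S_i'})$ and $\Psi_i=\sqrt{W/2}\,(\kappa(Z_i,\cdot)-\kappa(Z_i',\cdot))$. Let $Y$ have rows $Y_i$, and let $G$ be the Gram matrix of the $\Psi_i$.
4. Compute $R=(G+(N/\zeta)\,\mathrm{Id})^{-1}GY$, with rows $R_i$. If $R=0$, return $0$.
5. Draw $\lfloor k/2\rfloor$ independent indices with probabilities $\pi_i\propto\|R_i\|^2$. Return the average $\widehat\phi$ of the vectors $\sqrt{W/2}\,(f(Z_i)-f(Z_i'))\,R_i/(N\pi_i)$.

Steps 1–4 do not use the head, so their output can be shared among heads.

**Theorem 4 (Constructive Pullback).** *Let $I(p)\le b$, $k\ge16b\ge16$ and $0<\eta\le1$.*

*(i) Algorithm 1 makes $O(d\eta^{-2}\log(k/b))$ encoder calls and at most $k$ head calls. Its number of arithmetic operations and kernel evaluations is polynomial in $d,k,1/\eta$. For each head with $\|f\|_\kappa<\infty$, with probability at least $0.9$,*
$$\|\widehat\phi-\phi^\circ(f)\|\le C\sigma(f)\sqrt{\tfrac bk\log\log\tfrac kb}+C\eta\|f\|_\kappa.\tag{5}$$

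*(ii) Let $\mathcal F$ be a known finite class of heads bounded by $1$. A variant achieves (5) for each $f\in\mathcal F$, with $1$ in place of $\|f\|_\kappa$. It makes $O(d\eta^{-2}\log^2(k/b)\log(2|\mathcal F|))$ encoder calls and at most $k$ head calls. No running-time bound is claimed for this variant.*

*(iii) Suppose instead that $\mathcal Z$ is the unit ball of a norm on $\mathbb R^r$, with no bound on $I(p)$. If latent points are first rounded to an $\eta$-net, then (i) and (ii) hold with $b=r\log(3/\eta)$ and an additional error $C\eta\operatorname{Lip}(f)$.*

*Proof idea.* Step 4 minimizes a weighted sum of a variance term and a bias term. The true decoder makes both terms small, so the minimizer does too. See Appendix C.1.

For an encoder with at most $e^b$ values, the kernel $\mathbf 1\{z=z'\}$ gives $\|f\|_\kappa\le e^{b/2}\|f\|_\infty$. Theorem 4 then handles all bounded heads with a number of encoder calls exponential in $b$. This dependence is unavoidable.

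**Proposition 5 (Cost of Unrestricted Heads).** *Let $d\ge32$ be even and $b\ge2$. Consider a randomized algorithm with oracle access to the encoder and the head. Suppose it makes at most $d/32$ head queries and at most $ce^{b/2}$ queries in total. Then its error exceeds $1/5$ with probability at least $1/2$ on some deterministic encoder with at most $e^b$ values and some head with $|f|\le1$ and $\sigma(f)\le2$.*

Appendix C.2 gives the proof.

## 6 RELATED WORK

**Attribution through representations.** DeepSHAP and its extension to series of models propagate attributions between components (Lundberg & Lee, 2017; Chen et al., 2022). Hu et al. (2024) map latent attributions back to inputs. The closest work is Anonymous (2027), from which we take the pullback problem and the form of a matrix applied to a latent vector. Their analysis assumes smoothness and a single baseline, and fixes the number of columns at $r$. We let that number grow and determine the optimal error for arbitrary encoders.

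**Shapley estimation.** Leverage SHAP uses $O(d\log d+d/\varepsilon^2)$ model evaluations to obtain error $\varepsilon$ times the square root of the regression residual (Musco & Witter, 2025). Later estimators use regression adjustment or adaptivity to reduce variance (Witter et al., 2025; Li et al., 2026). Uribarri & Matakos (2026) determine the cost of exactness at fixed interaction order. These methods see only the composite game. Access to the encoder lets us replace $d$ by $b$ in the number of head evaluations, up to logarithmic factors. Our error scale, unlike that of Leverage SHAP, also contains $\|\phi^\circ\|$.

**Information and spectra.** Theorem 1 is a relative of the level-one inequality (Talagrand, 1996) and Chang's lemma (Chang, 2002). Lemma 6 adapts the entropy argument of Impagliazzo et al. (2014) to slices, using the refined Pinsker inequality of Ordentlich & Weinberger (2005). Barnes et al. (2020) prove related trace bounds for the Fisher information of quantized samples. The covariance of an inverse regression is the basis of sliced inverse regression (Li, 1991). The exponent $1/2+1/r$ also governs randomized Lipschitz integration (Bakhvalov, 1959), and Algorithm 1 resembles minimax balancing (Hirshberg & Wager, 2021). Importance sampling and chaining are standard. Our contribution is the resulting chain rule, its sharp rates under Shapley weights, and its converse and construction.

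## 7 DISCUSSION AND LIMITATIONS

The rules depend on the explicand and on the coalition semantics. They use the encoder's behavior across coalitions, so they are consistent with the endpoint-germ obstruction of Anonymous (2027).

The savings are in head evaluations and in the size of the rule. Our construction still makes at least $d$ encoder calls. It is useful when heads are expensive or numerous and $d$ is much larger than $b/\varepsilon^2$.

All errors are Euclidean. The lower bounds in Theorems 1 and 2 take $d$ sufficiently large, and the two directions of Theorem 3 differ by factors polynomial in $1/\varepsilon$ and logarithmic in $k$. We report no experiments. The spectra of trained encoders may decay much faster than the worst case.

## REFERENCES

Anonymous. PullSHAP: Principled attribution pullback through learned representations. Under review at ICLR, 2027.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 4, 1959.

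L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113, 2002.

H. Chen, S. M. Lundberg, and S.-I. Lee. Explaining a series of models by propagating Shapley values. *Nature Communications*, 13, 2022.

A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

X. Hu, M. Zhu, Z. Feng, and L. Stanković. Manifold-based Shapley explanations for high dimensional correlated features. *Neural Networks*, 180, 2024.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 86, 1991.

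W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.

E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Transactions on Information Theory*, 51, 2005.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.

G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

R. T. Witter, Y. Liu, and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025.

## A PROOFS FOR THE UPPER BOUNDS

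Write $L_s=\log(1/a_s)\ge\log4$.

### A.1 Three lemmas

**Lemma 6.** $\ \mathbb E_s\|m_s(Z)\|^2\le(1/L_s+2a_s)\,I_s(S;Z)\le2I_s(S;Z)/L_s$.

*Proof.* By complementation, assume $t=t_s\le1/2$. Consider a law on $s$-subsets with inclusion probabilities $q_j$ and relative entropy $\mathcal D$ from the uniform law.

For $B\subseteq[d]$, a uniform $s$-subset contains $B$ with probability at most $t^{|B|}$. Expanding the product therefore gives, for $\theta\in[0,\infty)^d$,
$$\mathbb E_se^{\langle\theta,\mathbf 1_S\rangle}=\mathbb E_s\prod_j\big(1+(e^{\theta_j}-1)\mathbf 1_{j\in S}\big)\le\prod_j(1-t+te^{\theta_j}).$$
The Gibbs variational inequality yields $\mathcal D\ge\sum_j[\theta_jq_j-\log(1-t+te^{\theta_j})]$. Optimize over $\theta\ge0$, and then repeat the argument for $[d]\setminus S$. With $\mathrm{kl}$ denoting binary relative entropy, this gives
$$\sum_{j:q_j>t}\mathrm{kl}(q_j\|t)\le\mathcal D,\qquad\sum_{j:q_j<t}\mathrm{kl}(q_j\|t)\le\mathcal D.$$

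The inequality of Ordentlich & Weinberger (2005) states that
$$\mathrm{kl}(q\|t)\ge\frac{\log((1-t)/t)}{1-2t}(q-t)^2,$$
with coefficient $2$ at $t=1/2$. This coefficient is at least $L_s$. For $t<1/2$, that claim is equivalent to $-t\log t+(1-t)\log(1-t)\ge0$. The left side is concave on $[0,1/2]$ and vanishes at both ends.

For $q<t$ we use instead $\mathrm{kl}(q\|t)\ge(q-t)^2/(2a_s)$. It holds because the second derivative in $q$ is at least $1/a_s$ on $(0,t]$. Hence
$$\sum_j(q_j-t)^2\le(1/L_s+2a_s)\mathcal D.$$
Apply this to the law of $S$ given $Z$ and average. The last inequality of the lemma follows from $a\log(1/a)\le1/e$. ∎

For $0<\tau\le1/16$, let $\mathcal C=\{s:\tau\le t_s\le1-\tau\}$. Let $\phi^{\mathcal C}$, $\sigma_{\mathcal C}^2$ and $M^{\mathcal C}$ be the sums defining $\phi^\circ$, $\sigma^2$ and $M_p$, restricted to $\mathcal C$.

**Lemma 7.** *Uniformly in $d$,*
$$\sum_{\mathcal C}\frac{w_s}{L_s}\le2\log\log\frac1\tau+C,\qquad\sum_{\mathcal C}\frac{w_s}{\sqrt{L_s}}\le C\sqrt{\log\frac1\tau},\qquad\sum_{\mathcal C}w_s\le C\log\frac1\tau.\tag{6}$$
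*Moreover,*
$$\|\phi^\circ(f)-\phi^{\mathcal C}(f)\|\le C\sqrt\tau\min\{\sigma(f),\|f\|_\infty\},\qquad\|\phi^\circ(f)\|,\ \|\phi^{\mathcal C}(f)\|\le C\|f\|_\infty.\tag{7}$$

*Proof.* For (6), consider $s\le d/2$ and double the result. We have $L_s\ge\max\{1,\log(d/s)\}$. The terms $1/(d-s)$ in $w_s$, and the slices with $s>d/e$, contribute $O(1)$.

For $\beta\in\{0,\frac12,1\}$, the function $1/(x\log^\beta(d/x))$ decreases on $(0,d/e]$. The remaining sum is therefore at most $1+\int_1^{\log(1/\tau)}u^{-\beta}du$, which proves (6).

By (3) and Cauchy–Schwarz, $\|\mathbb E_s[f\xi]\|\le\sqrt{2a_s\operatorname{Var}_sf}$. Also,
$$\sum_{s\notin\mathcal C}w_sa_s\le2\tau,\qquad w_s\sqrt{a_s}=\frac1{\sqrt{s(d-s)}}.$$
The latter terms sum to $O(\sqrt\tau)$ outside $\mathcal C$ and to $O(1)$ over all slices. This gives the bounds in terms of $\|f\|_\infty$. Cauchy–Schwarz over $s$ gives the bound in terms of $\sigma(f)$. ∎

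**Lemma 8.** *Let $\varrho$ be a finite measure, and let $R$ be an $\mathbb R^d$-valued function with $0<H=\int\|R\|^2d\varrho<\infty$. For $g\in L^2(\varrho)$, put $Tg=\int gR\,d\varrho$.*

*(i) Some orthogonal projection $\Pi$ of rank at most $k$ satisfies $\|Tg-\Pi Tg\|^2\le H\|g\|_2^2/k$ for all $g$.*

*(ii) Draw $n$ independent points from $\|R\|^2d\varrho/H$. The average of $HgR/\|R\|^2$ over these points has mean $Tg$ and mean squared error at most $H\|g\|_2^2/n$.*

*Proof.* Let $\Pi$ project onto the top $k$ eigenvectors of $\int RR^\top d\varrho$, whose trace is $H$. For a unit vector $\theta\in\ker\Pi$,
$$\langle\theta,Tg\rangle^2\le\|g\|_2^2\int\langle\theta,R\rangle^2d\varrho\le\|g\|_2^2H/k.$$
In (ii), one draw has mean $Tg$ and second moment at most $H\int g^2d\varrho$. ∎

If $H=0$, the zero estimate is exact.

### A.2 Proof of Theorem 1(i) and (ii)

Since $\mathbb E_sm_s=0$, equation (2) reads
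$$\phi^\circ(f)=\sum_sw_s\operatorname{Cov}_s\big(f(Z),m_s(Z)\big).\tag{8}$$
Rule (4) therefore returns $AA^\top\phi^\circ(f)$. For a unit vector $\theta$ orthogonal to the range of $A$, Cauchy–Schwarz gives
$$\langle\theta,\phi^\circ(f)\rangle\le\sigma(f)\sqrt{\theta^\top M_p\theta}\le\sigma(f)\sqrt{\lambda_{k+1}}.$$

Now suppose $|S|=s(Z)$ and $\lambda_{k+1}>0$. Given a subspace $V$ of dimension at most $k$, choose a unit vector $\theta\perp V$ in the span of $A_1,\dots,A_{k+1}$. Let $f(z)=\langle\theta,m_{s(z)}(z)\rangle$, with $f=0$ when $s(z)\in\{0,d\}$. Then $\phi^\circ(f)=M_p\theta$ and $\sigma(f)^2=\theta^\top M_p\theta\ge\lambda_{k+1}$. Consequently,
$$\operatorname{dist}(\phi^\circ(f),V)\ge\theta^\top M_p\theta\ge\sqrt{\lambda_{k+1}}\,\sigma(f).$$
This proves (i).

For (ii), take $\tau=b/k$. Jensen's inequality and (3) give
$$M_p-M^{\mathcal C}\preceq\sum_{s\notin\mathcal C}2w_sa_s\,\mathrm{Id}\preceq4\tau\,\mathrm{Id}.$$
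Lemmas 6 and 7, with $\sum_sw_sa_s\le1$, give
$$\operatorname{tr}M^{\mathcal C}\le b\big(2\log\log(1/\tau)+C\big).\tag{9}$$
By Weyl's inequality, $\lambda_{k+1}\le4\tau+\operatorname{tr}M^{\mathcal C}/k$. ∎

### A.3 Upper bounds in Theorem 2

**Rows (a) and (b).** Take $\tau=b/k$ and positive weights $\beta_s$. On $\mathcal C\times\mathcal Z^2$, define
$$\varrho=\sum_{s\in\mathcal C}\frac{w_s}2\,\delta_s\otimes P_s\otimes P_s,\qquad g=\frac{f(z)-f(z')}{\sqrt{\beta_s}},\qquad R=\sqrt{\beta_s}\,\big(m_s(z)-m_s(z')\big).$$
By (8), $Tg=\phi^{\mathcal C}(f)$. Using Lemma 6,
$$\|g\|_2^2=\sum_{\mathcal C}\frac{w_s\operatorname{Var}_sf}{\beta_s},\qquad H\le2b\sum_{\mathcal C}\frac{w_s\beta_s}{L_s}.$$
Lemma 8(i) gives a linear rule of size $k$. Lemma 8(ii), with $n=\lfloor k/2\rfloor$, gives a sampling rule of size $k$. Both approximate $\phi^{\mathcal C}(f)$ with squared error at most $CH\|g\|_2^2/k$.

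For (a), take $\beta_s=1$. By (6), the squared error is at most $C\sigma(f)^2\tau\log\log(1/\tau)$. For (b), take $\beta_s=\sqrt{L_s}$, which gives $C\|f\|_\infty^2\tau\log(1/\tau)$. In both cases, (7) accounts for the omitted slices.

**Row (c).** Let $\omega(x)=\sqrt{x\log(e+1/x)}$. This function increases, and $\omega(ux)\le\sqrt u\,\omega(x)$ for $u\ge1$. For every $b\ge1$ and integer $k'\ge0$, an encoder with $I(p)\le b$ has rules of size $k'$ with error at most
$$C\|f\|_\infty\,\omega\big(b/(k'+1)\big).\tag{10}$$
This is row (b) when $k'\ge16b$. Otherwise the zero rule suffices, by (7).

Assume $\operatorname{Lip}(f)\le1$. For $0<\delta\le3$, the unit ball has a $\delta$-net of size at most $(3/\delta)^r$. Put $\delta_\ell=3\cdot2^{-\ell}(k/2)^{-1/r}$, and let $Q_\ell$ round to a $\delta_\ell$-net of size at most $2^{r\ell}k/2$. Then, uniformly,
$$f=f\circ Q_0+\sum_{\ell\ge1}g_\ell,\qquad g_\ell=f\circ Q_\ell-f\circ Q_{\ell-1},\qquad\|g_\ell\|_\infty\le3\delta_\ell.$$

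The vector $\phi^\circ(f\circ Q_0)$ is an exact linear function of at most $k/2$ values of $f$. Each $g_\ell$ is a head for the encoder $(Q_\ell Z,Q_{\ell-1}Z)$, whose information is at most $2(r\ell+\log k)$. Apply (10) to it with $k_\ell=\lfloor k/(8\ell^2)\rfloor$. One evaluation of $g_\ell$ costs two evaluations of $f$, and $\sum_\ell2k_\ell\le k/2$.

The combined rule has size at most $k$. Its error is at most
$$C\sum_{\ell\ge1}\delta_\ell\,\omega\Big(16\ell^3\,\frac{r+\log k}k\Big)\le Ck^{-1/r}\,\omega\Big(\frac{r+\log k}k\Big).$$
Since $k\ge2r$, this is the claimed bound. ∎

### A.4 Proof of Theorem 3

(i) Apply row (b) to the encoder $\chi(Z)$. It gives a subspace $V$ of the stated dimension within $\varepsilon$ of every $\phi^\circ(f'\circ\chi)$ with $|f'|\le1$. Every $\phi^\circ(f)$ with $|f|\le1$ is then within $2\varepsilon$ of $V$. Projecting $\phi^\circ(f)$ onto $V$ is a linear rule.

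(ii) Let $\Pi$ project onto the range $V$ of the given rule. Then $\|\phi^\circ(f)-\Pi\phi^\circ(f)\|\le\varepsilon$ whenever $|f|\le1$. If $V=\{0\}$, a constant map works. Otherwise, (8) and the polar decomposition of a vector measure give
$$\Pi\phi^\circ(f)=\int f\theta\,d\varrho,$$
where $\varrho$ is a finite measure and each $\theta(z)$ is a unit vector in $V$.

In an orthonormal basis of $V$, apply (7) to $f=\operatorname{sgn}\theta_i$. This gives $\int|\theta_i|\,d\varrho\le C$. Summing over $i$ yields $\varrho(\mathcal Z)\le C_0k$ for an absolute constant $C_0\ge1$.

Let $\chi(z)$ round $\theta(z)$ to a $\delta$-net of the unit sphere of $V$, where $\delta=\varepsilon/(2C_0k)$. Then $\log K\le k\log(3/\delta)$. Given $f$, let $\bar f$ be its $\varrho$-average on each cell of $\chi$, and zero on null cells. We have $|\bar f|\le1$ and
$$\|\Pi\phi^\circ(f-\bar f)\|=\Big\|\int(f-\bar f)(\theta-\chi)\,d\varrho\Big\|\le2\delta\varrho(\mathcal Z)\le\varepsilon.$$
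Adding the projection errors for $f$ and $\bar f$ gives $3\varepsilon$. ∎

## B PROOFS FOR THE LOWER BOUNDS

We use one elementary fact repeatedly. On a fixed finite set of features, the membership indicators under $\mathbb E_s$ approach independent Bernoulli$(t_s)$ variables in total variation as $d\to\infty$, uniformly in $s$.

### B.1 Proof of Theorem 1(iii)

Let $\tau=b/k$, and let $\operatorname{Ent}$ be binary entropy. For $t\in[\tau,1-\tau]$, put $n(t)=\lfloor b/\operatorname{Ent}(t)\rfloor$. Since $\operatorname{Ent}(t)\ge\tau$, we have $n(t)\le k$.

Arrange the first $k+1$ features in a cycle. For $s\in\mathcal C$, let $B_s$ be the arc of length $n(t_s)$ starting at position $s$ modulo $k+1$. For other sizes, let $B_s=\varnothing$. Define $Z=(|S|,S\cap B_{|S|})$. Subadditivity of entropy gives $I(p)\le b$.

Let $d\to\infty$ with $b,k$ fixed. On $\mathcal C$, all patterns of the first $k+1$ features have probabilities bounded away from zero. Their conditional means therefore also converge uniformly to those of the independent model. Hence the leading $(k+1)\times(k+1)$ block of $\mathbb E_s[m_sm_s^\top]$ is
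$$a_s\operatorname{diag}(\mathbf 1_{B_s})+o(1).$$
By (6), the corresponding block of $M_p$ is $\frac1d\sum_s\operatorname{diag}(\mathbf 1_{B_s})+o(1)$.

The function $n$ has finitely many constant pieces, and the arcs rotate through all starting positions. The block thus converges to the identity times
$$\frac2{k+1}\int_\tau^{1/2}n(t)\,dt\ \ge\ \frac2{k+1}\Big(b\int_\tau^{1/2}\frac{dt}{t\log(e/t)}-\frac12\Big)\ \ge\ \frac{2b}{k+1}\Big(\log\log\frac kb-\frac32\Big).$$
Here we used $\operatorname{Ent}(t)\le t\log(e/t)$. Replacing $k+1$ by $k$ changes the last expression by $O(b/k)$. Eigenvalue interlacing proves the claim for large $d$. ∎

### B.2 A box of Shapley vectors

**Lemma 9.** *Let $u$ be uniform on $\{\pm1\}^D$, with $D\ge16$. Suppose a randomized adaptive algorithm learns about $u$ through at most $D/16$ queries, each with at most three possible answers. Then its output $\widehat u$ satisfies $\|\widehat u-u\|^2\ge D/4$ with probability at least $0.59$.*

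*Proof.* Fix the random seed. There are at most $3^{D/16}$ outputs. If $u$ is within squared distance $D/4$ of a fixed vector, it differs from that vector's sign pattern in at most $D/4$ places. By Hoeffding's inequality this has probability at most $e^{-D/8}$. A union bound gives $(3/e^2)^{D/16}<0.41$. ∎

**Lemma 10.** *Let $k\ge1$. For $1\le i\le J$, let $q_i\ge1$ be an integer and $\gamma_i>0$. Put $\Sigma=\sum_i\gamma_i\sqrt{q_i}$, and assume*
$$2^i\sqrt{q_i}\,\Sigma\le16k\gamma_i\qquad\text{for all }i.\tag{11}$$
*There are a deterministic encoder and a finite family of heads with the following properties.*

1. *The encoder has at most $1+16k\max_i2^{4iq_i}$ values. If every $q_i=1$, it has at most $65k$ values.*
2. *Each head satisfies $\|f\|_\infty\le\max_i\gamma_i$ and $\sigma(f)^2\le\sum_i\gamma_i^2$.*
3. *Every linear or sampling rule of size $k$ has error at least $c\Sigma/\sqrt k$ on some head in the family.*

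*Proof.* **Step 1: the encoder.** Set
$$n_i=2^iq_i,\qquad h_i=\Big\lceil\frac{16k\gamma_i\sqrt{q_i}}{\Sigma n_i}\Big\rceil.$$
At scale $i$, create $h_i$ blocks, each consisting of $n_i$ pairs of features. All pairs are disjoint. By (11), the argument of each ceiling is at least $1$. Thus the total number $D$ of pairs satisfies
$$16k\le D\le32k,\qquad\text{and}\qquad h_in_i\le32k\gamma_i\sqrt{q_i}/\Sigma.\tag{12}$$
Add further features to make $d$ large.

For a pair $l=(l^+,l^-)$, put $y_l=\mathbf 1_{l^+\in S}-\mathbf 1_{l^-\in S}$. For a block $B$, let $N_B$ count the nonzero entries of $y_B$. Divide $(2^{-i-3},2^{-i-2}]$ into $h_i$ equal windows, one for each block at scale $i$.

If $|S|/d$ lies in the window of $B$ and $1\le N_B\le q_i$, the encoder outputs $(B,y_B)$. Otherwise it outputs $\bot$. A block contributes at most $(2en_i/q_i)^{q_i}\le2^{4iq_i}$ values, and there are at most $D/2$ blocks. If every $q_i=1$, there are at most $2D+1$ values. This proves property 1.

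**Step 2: the heads.** For $u\in\{\pm1\}^D$, define
$$f_u(B,y_B)=\gamma_i\operatorname{sgn}\langle u_B,y_B\rangle,\qquad f_u(\bot)=0,$$
with $\operatorname{sgn}0=0$. Each resulting game has total zero. The total slice weight of scale $i$ tends to $\int dt/(t(1-t))$ over its interval, which is at most $\frac87\log2<1$. This proves property 2 for large $d$.

**Step 3: their Shapley vectors.** Swapping the members of a pair preserves each slice. Given which $y_l$ are nonzero, their signs are therefore independent and uniform. Pairs within a block are also exchangeable. For $l\in B$ at scale $i$, equation (2) gives
$$\phi^\circ_{l^+}(f_u)-\phi^\circ_{l^-}(f_u)=\alpha_lu_l,\qquad\alpha_l=\frac{\gamma_i}{n_i}\sum_{s\text{ in the window of }B}w_s\,\mathbb E_s\Big[\Big|\sum_{l'\in B}y_{l'}\Big|\,\mathbf 1_{N_B\le q_i}\Big].$$

A sum of $N$ independent signs has mean absolute value at least $\sqrt{N/3}$, by its second and fourth moments. For $N\le q_i$, this is at least $N/\sqrt{3q_i}$.

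As $d\to\infty$, the variable $N_B$ becomes binomial with parameters $n_i$ and $\rho=2t(1-t)$. In the window, $q_i/8\le n_i\rho\le q_i/2$. Markov's inequality gives
$$\mathbb E[N_B\mathbf 1_{N_B\le q_i}]=n_i\rho\,\Pr\big(\operatorname{Bin}(n_i-1,\rho)<q_i\big)\ge q_i/16.$$
The limiting weight of the window is at least $1/(2h_i)$. For large $d$, these bounds and (12) imply
$$\alpha_l\ge\frac{\gamma_i\sqrt{q_i}}{60h_in_i}\ge\alpha:=\frac{\Sigma}{1920k}.$$

**Step 4: the error.** The linear map $U:x\mapsto((x_{l^+}-x_{l^-})/\alpha_l)_l$ has norm at most $\sqrt2/\alpha$ and sends $\phi^\circ(f_u)$ to $u$. Let $u$ be uniform.

For a linear rule, $U\widehat\phi$ lies in a fixed subspace of dimension at most $k$. Hence $\mathbb E\|U\widehat\phi-u\|^2\ge D-k$. For a sampling rule, each evaluation has at most three possible answers, so Lemma 9 gives $\mathbb E\|U\widehat\phi-u\|^2\ge D/8$. In both cases some head has error at least $\alpha\sqrt D/4\ge c\Sigma/\sqrt k$. ∎

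### B.3 Lower bounds in Theorem 2

**Rows (a) and (b).** The assumption $16\le16b\le k\le2^{b/4}$ forces $b\ge20$. Take
$$J=\lfloor\tfrac12\log_2(k/b)\rfloor,\qquad q_i=\lfloor b/(8i)\rfloor.$$
Then $2\le J\le b/8$, so $b/(16i)\le q_i\le b/(8i)$. The number of values in Lemma 10 is at most $1+2^{4+3b/4}\le2^b$. For both choices of $\gamma_i$ below, condition (11) follows from $2^JJb\le4^Jb\le k$.

For (a), set $\gamma_i=\sqrt{q_i}$. Then $\Sigma=\sum_iq_i\ge cb\log\log(k/b)$ and $\sigma(f_u)^2\le\Sigma$. Some head has error at least
$$c\Sigma/\sqrt k\ge c\,\sigma(f_u)\sqrt{\Sigma/k}.$$

For (b), set $\gamma_i=1$. Then $\|f_u\|_\infty\le1$ and $\Sigma\ge\sqrt{bJ}/4$, which gives the claim.

**Row (c).** For $\delta\le1$, a maximal $\delta$-separated subset of the unit ball has at least $\delta^{-r}$ points, by comparing volumes. If an encoder from Lemma 10 has at most that many values, place them at such points $z_o$. Replace each head by
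$$\widetilde f_u(z)=\sum_of_u(o)\,\big(\delta/2-\|z-z_o\|_{\mathcal Z}\big)_+.$$
The summands are nonzero on disjoint balls. Thus $\widetilde f_u$ is $1$-Lipschitz when $|f_u|\le1$, and each evaluation still has at most three possible answers. The games are multiplied by $\delta/2$. Step 4 therefore applies with the error multiplied by $\delta/2$.

If $r\ge4\log_2(8k)$, use the construction for row (b) with $b=r$, size $8k$ and $\delta=1/2$. The error is at least $c\sqrt{(r/k)\log(k/r)}$, which is the required order in this range.

Otherwise, use Lemma 10 with $q_i=\gamma_i=1$ and $J=\lceil\frac12\log_2k\rceil$. Condition (11) holds because $2^JJ\le4k$. With $\delta=(65k)^{-1/r}$, the error is at least $ck^{-1/2-1/r}\log k$. Since $r\le C\log k$ here, this is again the required order. ∎

## C PROOFS FOR CONSTRUCTION AND ERROR CONTROL

### C.1 Proof of Theorem 4

Put $\tau=b/k$, $\bar H=b\log\log(k/b)$ and $g_i=\sqrt{W/2}\,(f(Z_i)-f(Z_i'))$. By (6), $W\le C\log(k/b)$. Also $W\ge1$, since $w_s\ge4/d$ and $|\mathcal C|\ge3d/8$. Direct calculation gives
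$$\mathbb E[g_iY_i]=\phi^{\mathcal C}(f),\qquad\mathbb Eg_i^2=\sigma_{\mathcal C}(f)^2,\qquad\mathbb E\|Y_i\|^2\le d.$$
Define the ideal weights
$$R_i^*=\mathbb E[Y_i\mid s_i,Z_i,Z_i']=\sqrt{W/2}\,\big(m_{s_i}(Z_i)-m_{s_i}(Z_i')\big),$$
and let $H(R)=\frac1N\sum_i\|R_i\|^2$. By (9), $\mathbb EH(R^*)\le C\bar H$.

**Part (i).** We have $g_i=\langle f,\Psi_i\rangle_\kappa$ and $\|\Psi_i\|_\kappa^2\le2W$. Define
$$\Delta(R)^2=\Big\|\frac1N\sum_i(Y_i-R_i)\otimes\Psi_i\Big\|_{\mathrm{HS}}^2=\frac1{N^2}\operatorname{tr}\big((Y-R)^\top G(Y-R)\big).$$
Step 4 of the algorithm solves the normal equations for minimizing $H(R)+\zeta\Delta(R)^2$.

At $R^*$, the summands in $\Delta$ are independent and centered. Hence $\mathbb E\Delta(R^*)^2\le2Wd/N\le2\eta^2$. Comparing the minimizer with $R^*$ gives
$$\mathbb EH(R)\le C\bar H,\qquad\mathbb E\Delta(R)^2\le C\eta^2.$$

Now decompose the error:
$$\widehat\phi-\phi^{\mathcal C}(f)=\Big(\widehat\phi-\frac1N\sum_ig_iR_i\Big)+\frac1N\sum_ig_i(R_i-Y_i)+\Big(\frac1N\sum_ig_iY_i-\phi^{\mathcal C}(f)\Big).\tag{13}$$

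- Given Steps 1–4, Lemma 8(ii) bounds the mean square of the first term by $CH(R)\big(\frac1N\sum_ig_i^2\big)/k$.
- The second term has norm at most $\Delta(R)\|f\|_\kappa$.
- The third term has mean square at most $2Wd\|f\|_\kappa^2/N\le2\eta^2\|f\|_\kappa^2$.

Apply Markov's inequality, with failure probability $1/50$ each, to $H(R)$, $\Delta(R)^2$, $\frac1N\sum_ig_i^2$, the squared third term, and conditionally to the squared first term. With probability at least $0.9$,
$$\|\widehat\phi-\phi^{\mathcal C}(f)\|\le C\sigma_{\mathcal C}(f)\sqrt{\bar H/k}+C\eta\|f\|_\kappa.\tag{14}$$
Adding (7) proves (5). The algorithm makes $2N$ encoder calls and solves one $N\times N$ linear system with $d$ right-hand sides.

**Part (ii).** Take $N=\lceil CW^2d\log(2|\mathcal F|)/\eta^2\rceil$. Replace Step 4 by minimizing $H(R)$ subject to
$$\Big\|\frac1N\sum_ig_i(Y_i-R_i)\Big\|\le\eta\qquad\text{for every }f\in\mathcal F.$$
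The choice $R=Y$ is always feasible.

At $R^*$, the summands are independent, centered and bounded in norm by $B=2W\sqrt d$. Their average has expected norm at most $B/\sqrt N$. By the bounded differences inequality, its norm exceeds $B/\sqrt N+x$ with probability at most $e^{-Nx^2/(2B^2)}$.

A union bound shows that $R^*$ is feasible with probability at least $49/50$. On that event, $H(R)\le H(R^*)$. The second term in (13) has norm at most $\eta$ by construction. The other two terms are bounded as before, using $g_i^2\le2W$.

**Part (iii).** Let $Q$ round to an $\eta$-net of size at most $(3/\eta)^r$. Apply (14), or its analogue from part (ii), to the encoder $Q(Z)$. Since $\|f-f\circ Q\|_\infty\le\eta\operatorname{Lip}(f)$, Lemma 7 and the triangle inequality give
$$\|\phi^{\mathcal C}(f)-\phi^{\mathcal C}(f\circ Q)\|\le C\eta\operatorname{Lip}(f),\qquad\sigma_{\mathcal C}(f\circ Q)\le\sigma(f)+\sqrt W\,\eta\operatorname{Lip}(f).$$
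Finally, $W\bar H/k\le C\tau\log(1/\tau)\log\log(1/\tau)\le C$. Applying (7) to the original encoder completes the proof. ∎

### C.2 Proof of Proposition 5

**Step 1: the games.** Group the features into $D=d/2$ pairs, with $y_l$ as in Lemma 10. For $u\in\{\pm1\}^D$, let $v_u(S)=\operatorname{sgn}\langle u,y\rangle$ when $1/4\le|S|/d\le3/4$, and $v_u(S)=0$ otherwise. There are between $D$ and $D+1$ such slices, each of weight at most $16/(3d)$. Hence $\sigma\le2$.

On slice $s$, the expected number of nonzero $y_l$ is at least $2Da_s=1/w_s$. The calculation in Step 3 of Lemma 10 gives
$$\phi^\circ_{l^+}-\phi^\circ_{l^-}=\alpha u_l,\qquad\alpha\ge1/\sqrt{3D}.$$
By Lemma 9, an algorithm that sees at most $D/16$ values of $v_u$, for uniform $u$, has error at least $\alpha\sqrt{D/8}>1/5$ with probability at least $0.59$.

**Step 2: hiding the output.** Let $K'=\lfloor e^b/3\rfloor$. Independently choose a uniform function $h:2^{[d]}\to[K']$ and a uniform bijection $\Theta:\{-1,0,1\}\times[K']\to[3K']$. The encoder sends $S$ to $\Theta(v_u(S),h(S))$. The head returns the first component of $\Theta^{-1}$. Their composite game is $v_u$.

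**Step 3: simulation.** Call a code *seen* once it has been returned or queried. A simulator answers repeated queries consistently and treats new queries as follows.

- It answers an encoder query with a uniform unseen code.
- It answers a head query at a code returned for $S$ with $v_u(S)$.
- It answers a head query at an unseen code with a uniform element of $\{-1,0,1\}$.

Suppose there are at most $n$ queries, and reveal $h$ and $\Theta$ only as needed. A new encoder query reaches a previously used argument of $\Theta$ with probability at most $n/K'$. Otherwise its answer is a uniform unseen code. The true answer at an unseen code is within total variation $n/K'$ of uniform.

The real and simulated executions can therefore be coupled to agree except with probability $n^2/K'$. This is below $0.09$ when $n\le ce^{b/2}$ and $c$ is small enough.

The simulator reads at most $d/32=D/16$ values of $v_u$. By Step 1, the real algorithm has error greater than $1/5$ with probability at least $1/2$. The same holds for some fixed choice of $u$, $h$ and $\Theta$. ∎
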